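\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\MI}{\mathcal I}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On the R\'enyi entropy power of order $(0,1]$ of log-concave sums:\\
a dimension-free comparison with the Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a sum of independent log-concave random vectors in $\R^n$, none of which carries more than a fraction $\la$ of the variance in any direction, and let $Z$ be Gaussian with the same covariance as $S$. For every order $r\in(0,1]$ we prove that the R\'enyi entropy powers satisfy
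$(1+C\la/r)^{-1}\le N_r(S)/N_r(Z)\le 1+C\la/r^2$,
where $C$ is an absolute constant. For $k$ identically distributed summands the upper bound improves to $1+C/(rk)$. The lower bound is sharp up to the value of $C$, and so is the improved upper bound for small $r$. The proofs use stochastic localization of all the summands along one Brownian motion, and Letwin's variance bound for quadratic forms.
\end{abstract}

\section{Introduction}

To a random vector $X$ with density $f$ on $\R^n$ and an order $r\in(0,1)$ one attaches the R\'enyi entropy and entropy power
\begin{equation}
h_r(X)=\frac1{1-r}\log\int_{\R^n}f^r,\qquad N_r(X)=e^{2h_r(X)/n}.
\end{equation}
The limiting cases are the Shannon entropy $h_1(X)=h(X)=-\int f\log f$ and $N_0(X)=\Vol(\supp X)^{2/n}$. A Gaussian vector $Z$ with covariance $\Sigma$ has
\begin{equation}\label{eq:gauss}
N_r(Z)=2\pi\, r^{-\frac1{1-r}}(\det\Sigma)^{1/n}.
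\end{equation}

On independent sums, $N_1$ is super-additive by the entropy power inequality (EPI) of Shannon and Stam, and $N_0^{1/2}$ is super-additive by the Brunn--Minkowski inequality. Analogs for $r>1$ were found in \cite{BC,RS,BM17}. The orders between $0$ and $1$ were reached by Marsiglietti and Melbourne \cite{MM}, who showed that independent log-concave random vectors satisfy
\begin{equation}\label{eq:MM}
N_r(X_1+\dots+X_k)\ge e\,r^{\frac1{1-r}}\sum_{i=1}^kN_r(X_i).
\end{equation}
They also gave a refinement for each $k$ and a version for a power of $N_r$. For general densities no positive constant works in all dimensions \cite{LMM}. Wu and Li \cite{WL} have recently shown that the constants of \cite{MM} are the best dimension-free ones.

This settles the worst case, but it says little about the entropy power of a given sum. For example, take $k$ copies of the uniform distribution on a convex body. The left side of \eqref{eq:MM} grows like $k$ at $r=1$ and like $k^2$ at $r=0$, whereas the right side tends to $0$ with $r$. For identically distributed log-concave summands in a fixed dimension, the R\'enyi entropy of the normalized sum converges to the Gaussian value \cite{MM,LMM}. Those arguments give no rate, and no uniformity in the dimension or in the order.

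We show that the left side of \eqref{eq:MM} is determined by the covariance matrix, up to an error that does not depend on the dimension. Throughout, $X_1,\dots,X_k$ are independent random vectors with log-concave densities on $\R^n$ and covariances $\Sigma_1,\dots,\Sigma_k$. We put $S=\sum_iX_i$ and $\Sigma=\sum_i\Sigma_i$, and $Z$ is a Gaussian vector with covariance $\Sigma$. The relative size of the summands is measured by the affine invariant
\begin{equation}\label{eq:lambda}
\la=\Big(\frac1n\sum_{i=1}^k\tr\big[(\Sigma^{-1}\Sigma_i)^3\big]\Big)^{1/2}\in(0,1].
\end{equation}
It equals $1/k$ when the covariances coincide. If $\Sigma_i\le\eta\Sigma$ for all $i$, then $\la\le\eta$, so the theorems below imply the statements of the abstract. Here is the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n,k\ge1$, all independent log-concave random vectors $X_1,\dots,X_k$ in $\R^n$ and all $r\in(0,1]$,
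\begin{equation}\label{eq:main}
N_r(X_1+\dots+X_k)\ge\frac{N_r(Z)}{1+C\la/r}.
\end{equation}
\end{theorem}

To compare this with \eqref{eq:MM}, let $Z_i$ be Gaussian with covariance $\Sigma_i$. Minkowski's determinant inequality, the bound $h(X_i)\le h(Z_i)$ and Lemma \ref{lem:FMW} below give
\[
N_r(Z)\ge\sum_iN_r(Z_i)\ge e\,r^{\frac1{1-r}}\sum_iN_r(X_i).
\]
Thus, as $\la/r\to0$, Theorem \ref{thm:main} returns the constant of \eqref{eq:MM} after two further estimates, either of which can lose an arbitrarily large factor. By contrast, \eqref{eq:main} is asymptotically an equality for every choice of summands, when $r$ is fixed and $\la\to0$.

\begin{theorem}\label{thm:reverse}
Under the assumptions of Theorem \ref{thm:main},
\begin{equation}\label{eq:rev}
N_r(X_1+\dots+X_k)\le\Big(1+\frac{C\la}{r^2}\Big)N_r(Z).
\end{equation}
If the $X_i$ are identically distributed, the factor on the right can be replaced by $1+\frac C{rk}$, and also by $\exp\frac{3(1-r)}{2rk}$.
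\end{theorem}

The two theorems combine into a central limit theorem whose rate is free of the dimension. In particular, $k$ may be far smaller than $n$.

\begin{corollary}\label{cor:iid}
Let $X_1,\dots,X_k$ be i.i.d.\ log-concave random vectors in $\R^n$, and let $Z_1$ be Gaussian with the covariance of $X_1$. For all $r\in(0,1]$,
\begin{equation}
\Big(1+\frac C{rk}\Big)^{-1}\le\frac{N_r(X_1+\dots+X_k)}{k\,N_r(Z_1)}\le1+\frac C{rk}.
\end{equation}
\end{corollary}

Proposition \ref{prop:sharp} shows that, up to the value of $C$, the lower bound is attained at every order once $k$ exceeds an absolute constant, and the upper bound is attained at all small orders. It also shows that $r^2$ cannot be replaced by $r$ in \eqref{eq:rev} for general summands.

Corollary \ref{cor:iid} locates the passage from the EPI to the Brunn--Minkowski inequality at $r\approx1/k$. Well above this order, every i.i.d.\ log-concave sum has nearly the Gaussian entropy power. Below it, the shape of the summand matters. For uniform distributions on convex bodies $K_i$, letting $r\to0$ in \eqref{eq:main} gives
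\[
\Vol(K_1+\dots+K_k)^{2/n}\ge\frac{2\pi}{C\la}(\det\Sigma)^{1/n},
\]
which for equal bodies has the $k^2$ growth of Minkowski addition.

Two special cases at $r=1$ have a history of their own, and we claim no novelty for either. The case $k=1$ is the entropic form \cite{BMad} of the slicing theorem of Klartag and Lehec \cite{KL}. The i.i.d.\ case is a rate in Barron's entropic central limit theorem \cite{Bar}. Such rates were obtained on the line in \cite{ABBN,JB} and in higher dimension in \cite{BN,CFP,EMZ,Mai}, and a dimension-free bound is the subject of the recent preprint \cite{DF}. Rates on the line for $r>1$ appear in \cite{BM19}. We know of no earlier dimension-free rate for $r<1$.

The proof of \eqref{eq:MM} rests on the reverse Young inequality, which sees only the entropies of the summands. We replace it by an explicit coupling that makes the summands slightly positively correlated. This spreads out their sum at a known cost in relative entropy, and reduces the order $r$ to the order $1$. The reading of reverse Young inequalities as statements about couplings is known, see \cite{CL}. Our coupling is built from Eldan's stochastic localization \cite{El}. Driving two localizations by the same Brownian motion is an idea that already occurs in \cite[Section 5]{El}. The one deep input is a theorem of Letwin \cite{Let}.

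\section{Preliminaries}

The letters $C,c$ stand for positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|$ for the Hilbert--Schmidt norm, $D(\cdot\|\cdot)$ for relative entropy, $\MI$ for mutual information, and $G$ for a standard Gaussian vector in $\R^n$. A random vector is isotropic if it is centered with covariance $I$.

\begin{theorem}[{Letwin \cite[Theorem 1.2]{Let}}]\label{thm:letwin}
If $Y$ is an isotropic log-concave random vector and $M$ is a symmetric matrix, then $\Var\langle MY,Y\rangle\le8\|M\|^2$.
\end{theorem}

The third and fourth cumulants of such a vector $Y$ are the linear maps
\[
T(u)=\E\,\langle u,Y\rangle YY^T,\qquad U(M)=\E\big[(\langle MY,Y\rangle-\tr M)YY^T\big]-2M.
\]
We have $\tr(T(u)M)=\Cov(\langle u,Y\rangle,\langle MY,Y\rangle)$, and $U$ is self-adjoint with quadratic form $\Var\langle MY,Y\rangle-2\|M\|^2$. Therefore
\begin{equation}\label{eq:cum}
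\|T(u)\|^2\le8|u|^2,\qquad\|U(M)\|\le6\|M\|,\qquad\sum_lT(Re_l)^2\le8\|R\|_{\rm op}^2\,I
\end{equation}
for any matrix $R$ with $n$ rows. The last bound holds because $T(u)v=T(v)u$, so that $\sum_l|T(Re_l)u|^2=\|T(u)R\|^2$.

We also use the comparison of orders on which \cite{MM} is based.

\begin{lemma}[Fradelizi--Madiman--Wang \cite{FMW}, see \cite{MM}]\label{lem:FMW}
Let $w(r)=r^{1/(1-r)}$, with $w(1)=1/e$. If $X$ is log-concave and $0<r<q\le1$, then $N_q(X)\le N_r(X)$ and $w(r)^2N_r(X)\le w(q)^2N_q(X)$.
\end{lemma}

Put $\Theta(r)=N_r(S)/N_r(Z)$. Since $r/e\le w(r)\le r$, the lemma and \eqref{eq:gauss} give
\begin{equation}\label{eq:orders}
\frac r{eq}\,\Theta(q)\le\Theta(r)\le\frac{eq}r\,\Theta(q),\qquad 0<r<q\le1.
\end{equation}

\paragraph{Normalization.}
By continuity in $r$, it suffices to prove Theorems \ref{thm:main} and \ref{thm:reverse} for $r<1$. Condition each $X_i$ to lie in a large ball. As the radius grows, the covariances converge, and $N_r(S)$ converges by monotone convergence. Using affine invariance as well, we may and do assume that
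\begin{equation}\label{eq:norm}
\text{the $X_i$ are centered and compactly supported, and }\Sigma=I.
\end{equation}
The order will be parametrized by $t=(1-r)/r$, so that $r=1/(1+t)$. By \eqref{eq:gauss},
\begin{equation}\label{eq:gausst}
t\,h_r(G)=t\,h(G)+\frac n2\big((1+t)\log(1+t)-t\big)=\frac n2\int_0^t\log\big(2\pi e(1+s)\big)\,ds.
\end{equation}

For positive definite $A_1,\dots,A_k$ with sum $Q$, let $\delta_p=\sum_i\tr[(Q^{-1}A_i)^p]$. Then $\delta_1=n$, and the Cauchy--Schwarz inequality gives $\delta_2\le\sqrt{n\delta_3}$. When $A_i=\Sigma_i$ we have $\delta_3=n\la^2$ and $\delta_2\le n\la$.

If $P\ge0$, the matrices $M,M'$ are symmetric, and $a,b\ge0$, then
\begin{equation}\label{eq:trace}
|\tr(P^aMP^bM')|\le\tfrac12\tr\big(P^{a+b}(M^2+M'^2)\big).
\end{equation}
This is the arithmetic--geometric mean inequality, applied entrywise in an eigenbasis of $P$.

\paragraph{Stochastic localization.}
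Let $\mu_i$ be the law of $X_i$, and let $W$ be a standard Brownian motion in some $\R^m$, with filtration $(\F_s)$. We consider random probability measures
\[
\mu_{i,s}(dx)\propto e^{\langle\theta_i,x\rangle-\langle B_ix,x\rangle/2}\mu_i(dx),
\]
with means $a_i$ and covariances $A_i$, and we put $Q=\sum_iA_i$. The parameters start from zero and solve
\begin{equation}\label{eq:sde}
d\theta_i=A_i^{-1/2}R_i\,dW+(dB_i)\,a_i,\qquad dB_i=A_i^{-1/2}R_iR_i^TA_i^{-1/2}\,ds.
\end{equation}
Here $R_i$ is an $n\times m$ matrix, depending smoothly on $s,A_1,\dots,A_k$, with $\|R_i\|_{\rm op}\le1$. Each $\mu_{i,s}$ is log-concave. Let $T_i,U_i$ be the cumulant maps of its image under $x\mapsto A_i^{-1/2}(x-a_i)$.

As in \cite{El}, It\^o's formula gives $d\mu_{i,s}(x)=\langle x-a_i,A_i^{-1/2}R_i\,dW\rangle\mu_{i,s}(x)$. So $\mu_{i,s}$ is a measure-valued martingale, and
\begin{equation}\label{eq:dyn}
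da_i=A_i^{1/2}R_i\,dW,\qquad dA_i=A_i^{1/2}\,dH_i\,A_i^{1/2},\qquad dH_i=T_i(R_i\,dW)-R_iR_i^T\,ds.
\end{equation}
The solution does not explode. Indeed, $a_i$ and $A_i$ are bounded, and by \eqref{eq:cum} the process $\log\det A_i$ has bounded drift and diffusion coefficients, so $A_i^{-1}$ cannot blow up in finite time. Finally, the nonnegative process $D(\mu_{i,s}\|\mu_i)$ has drift $\frac12\|R_i\|^2$, and Fatou's lemma gives
\begin{equation}\label{eq:cost}
\E\,D(\mu_{i,t}\|\mu_i)\le\frac12\,\E\int_0^t\|R_i\|^2ds.
\end{equation}

The next lemma is a Cram\'er--Rao inequality along a filtration.

\begin{lemma}\label{lem:info}
Let $Y$ be a square integrable random vector such that $x_s=\E[Y|\F_s]$ satisfies $dx_s=\sigma_s\,dW_s$. Suppose that $\Cov(Y|\F_s)\le\Gamma_s$, where $\sigma$ and $\Gamma$ are continuous and adapted and $\Gamma$ is positive definite. Then
\[
\MI(\F_t;Y)\ge\frac12\,\E\int_0^t\tr(\sigma_s^T\Gamma_s^{-1}\sigma_s)\,ds.
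\]
\end{lemma}

\begin{proof}
Let $\tau\le t$ be a stopping time up to which $x$, $\sigma$ and $\Gamma^{-1}$ are bounded. For $y\in\R^n$ set
\[
L(y)=\int_0^\tau\langle\sigma^T\Gamma^{-1}(y-x_s),dW_s\rangle-\frac12\int_0^\tau|\sigma^T\Gamma^{-1}(y-x_s)|^2ds.
\]
This is a quadratic polynomial in $y$ with $\F_t$-measurable coefficients, and $\E e^{L(y)}\le1$ for each fixed $y$. The Donsker--Varadhan inequality gives $\MI(\F_t;Y)\ge\E L(Y)$.

At $y=Y$, the first term has expectation $\E\langle x_t,\int_0^\tau\Gamma^{-1}\sigma\,dW\rangle=\E\int_0^\tau\tr(\sigma^T\Gamma^{-1}\sigma)\,ds$. The covariance assumption bounds $\E\int_0^\tau|\sigma^T\Gamma^{-1}(Y-x_s)|^2ds$ by the same quantity. It remains to let $\tau$ increase to $t$.
\end{proof}

We will apply the Shannon case of Theorem \ref{thm:main} to the localized measures. These differ from one another even if the $X_i$ are identically distributed, so we need it for arbitrary summands. Its proof is in the appendix.

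\begin{lemma}\label{lem:shannon}
Independent compactly supported log-concave random vectors satisfy
\[
h(S)\ge\tfrac12\log\det(2\pi e\Sigma)-Cn\la.
\]
\end{lemma}

\section{Proof of Theorem \ref{thm:main}}

Fix $r\in(0,1)$. We run \eqref{eq:sde} on the interval $[0,t]$, with a single Brownian motion in $\R^n$ for all the summands. Put
\[
V_i=A_i^{1/2}Q^{-1/2},\qquad P_i=V_i^TV_i,
\]
so that $\sum_iP_i=I$ and $\delta_p=\sum_i\tr P_i^p$. The choice $R_i=V_i$ would give every summand the same random linear tilt. We damp it in the directions where one summand is large, and take
\begin{equation}\label{eq:R}
R_i=V_i(I+P_i/\rho)^{-1},\qquad\rho=\rho(s)=\big((1+t)(1+t-s)\big)^{-1/2}.
\end{equation}
The singular value decomposition of $V_i$ shows that
\begin{equation}\label{eq:Rbounds}
R_iR_i^T\le\rho I,\qquad R_iR_i^T\le V_iV_i^T,\qquad\sum_iR_i^TR_i\le I.
\end{equation}
The function $\rho$ is at most $1$, and it satisfies
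\begin{equation}\label{eq:rho}
\int_0^t\rho\,ds\le2,\qquad\int_0^t\frac{ds}{\rho\,(1+t-s)}\le2t.
\end{equation}
The first of these bounds keeps the covariances balanced, however long the process runs.

\begin{lemma}\label{lem:balance}
For $0\le s\le t$ we have $\E\delta_3(s)\lesssim n\la^2$ and $\E\delta_2(s)\lesssim n\la$. Moreover, $\E\log\det Q_t\ge-Ctn\la$.
\end{lemma}

\begin{proof}
Write $dQ=Q^{1/2}\,dH\,Q^{1/2}$, where $dH=\sum_iV_i^T\,dH_i\,V_i$. By \eqref{eq:dyn} and \eqref{eq:Rbounds}, the drifts of $H_i$ and of $H$ lie between $-\rho I$ and $0$. We claim that their quadratic variations satisfy
\begin{equation}\label{eq:qv}
(dH_i)^2\le8\rho I\,ds,\qquad(dH)^2\le8\rho I\,ds,\qquad\tr(dH)^2\le8\delta_2\,ds.
\end{equation}
The first bound is contained in \eqref{eq:cum}. For the second, the block row $(V_1^T,\dots,V_k^T)$ is a contraction, so for $u\in\R^n$,
\[
\sum_l\Big|\sum_iV_i^TT_i(R_ie_l)V_iu\Big|^2\le\sum_{i,l}|T_i(R_ie_l)V_iu|^2\le8\rho\sum_i|V_iu|^2=8\rho|u|^2.
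\]
For the third, the map $y\mapsto(R_1y,\dots,R_ky)$ is a contraction by \eqref{eq:Rbounds}. Composing with it does not increase the Hilbert--Schmidt norm of $(y_i)\mapsto\sum_iV_i^TT_i(y_i)V_i$. With \eqref{eq:trace} and \eqref{eq:cum}, this gives
\[
\sum_l\Big\|\sum_iV_i^TT_i(R_ie_l)V_i\Big\|^2\le\sum_{i,l}\|V_i^TT_i(e_l)V_i\|^2\le\sum_{i,l}\tr\big((V_iV_i^T)^2T_i(e_l)^2\big)\le8\delta_2.
\]

Now write $V_i=O_iP_i^{1/2}$ with $O_i$ orthogonal, and put $d\widetilde H_i=O_i^T\,dH_i\,O_i$. The It\^o differential of $\tr P_i^3$ is found by expanding
\[
\tr\Big[\big((I+dH)^{-1}P_i^{1/2}(I+d\widetilde H_i)P_i^{1/2}\big)^3\Big]
\]
to second order. The first order term is $3\tr(P_i^3(d\widetilde H_i-dH))$, whose drift is at most $3\rho\tr P_i^3$. The second order part consists of a bounded number of terms $\pm\tr(P_i^aMP_i^bM')$, with $a,b\ge0$, $a+b=3$ and $M,M'\in\{d\widetilde H_i,dH\}$. By \eqref{eq:trace} and \eqref{eq:qv}, each is at most $8\rho\tr P_i^3\,ds$.

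Hence the bounded process $\delta_3$ has drift at most $C\rho\delta_3$. Gronwall's lemma and \eqref{eq:rho} give $\E\delta_3(s)\lesssim n\la^2$, and then $\E\delta_2(s)\le\sqrt{n\,\E\delta_3(s)}\lesssim n\la$.

Finally, $d\log\det Q=\tr dH-\frac12\tr(dH)^2$. The drift of $\tr H$ is $-\sum_i\tr(V_iV_i^TR_iR_i^T)\ge-\delta_2$. So $\log\det Q$ has drift at least $-5\delta_2$. Its martingale part has bounded coefficients and $Q_0=I$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $\F_t$, draw independent vectors from $\mu_{1,t},\dots,\mu_{k,t}$, and let $Y$ be their sum. Each vector has its original law $\mu_i$, but they are correlated through $W$. Let $f$, $p$ and $f_t$ be the densities of $S$, of $Y$, and of $Y$ given $\F_t$. Put $J=\MI(\F_t;Y)$.

Jensen's inequality gives $\log\int f^r\ge\int p\log(f^r/p)$, which can be written as
\[
t\,h_r(S)\ge t\,h(Y)-D(p\|f).
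\]
We have $h(Y)=\E h(f_t)+J$ and $D(p\|f)=\E D(f_t\|f)-J$. By data processing, \eqref{eq:cost} and \eqref{eq:Rbounds},
\[
\E D(f_t\|f)\le\sum_i\E D(\mu_{i,t}\|\mu_i)\le\frac{nt}2.
\]
In particular $J$ is finite, and
\begin{equation}\label{eq:key}
t\,h_r(S)\ge t\,\E h(f_t)+(1+t)J-\frac{nt}2.
\end{equation}

For the first term, apply Lemma \ref{lem:shannon} to the measures $\mu_{i,t}$, and then Lemma \ref{lem:balance}:
\begin{equation}\label{eq:first}
\E h(f_t)\ge h(G)+\tfrac12\E\log\det Q_t-C\,\E\sqrt{n\delta_3(t)}\ge h(G)-C(1+t)n\la.
\end{equation}

For the second term, $\E[Y|\F_s]=\sum_ia_i$. By \eqref{eq:dyn}, its diffusion matrix is
\[
\sigma=\sum_iA_i^{1/2}R_i=Q^{1/2}K,\qquad K=\sum_iP_i(I+P_i/\rho)^{-1}.
\]
Here $0\le K\le I$ and $\tr K\ge n-\delta_2/\rho$. So $\sigma\sigma^T\le Q$ and $\tr K^2\ge2\tr K-n\ge n-2\delta_2/\rho$. Also, $Q$ is a bounded matrix-valued supermartingale by \eqref{eq:dyn}. It follows that
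\[
\Cov(Y|\F_s)=\E\Big[Q_t+\int_s^t\sigma_u\sigma_u^T\,du\,\Big|\,\F_s\Big]\le(1+t-s)\,Q_s.
\]
Lemma \ref{lem:info} with $\Gamma_s=(1+t-s)Q_s$, followed by Lemma \ref{lem:balance} and \eqref{eq:rho}, gives
\begin{equation}\label{eq:second}
J\ge\frac12\int_0^t\frac{n-2\E\delta_2(s)/\rho}{1+t-s}\,ds\ge\frac n2\log(1+t)-Ctn\la.
\end{equation}

Insert \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:key}. By \eqref{eq:gausst}, the main terms add up to exactly $t\,h_r(G)$. Dividing by $t$, we obtain
\[
h_r(S)\ge h_r(G)-C(1+t)n\la,\qquad\text{that is,}\qquad\Theta(r)\ge e^{-C\la/r}.
\]
For $r\ge\la$ this implies \eqref{eq:main} with a larger constant. For $r<\la$, apply \eqref{eq:orders} with $q=\la$ to get $\Theta(r)\ge cr/\la$, which again implies \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:reverse}}

For the reverse inequality we differentiate with respect to the order, as in Gross's derivation of hypercontractivity \cite{Gr}, and compensate by a random tilt. In this section $A_i=A_i(\xi)$ is the covariance of the probability measure proportional to $e^{\langle\xi,x\rangle}\mu_i(dx)$, and $T_i,U_i$ refer to that measure. Thus $Q=\sum_iA_i$ is the Hessian of $\Lambda(\xi)=\log\E e^{\langle\xi,S\rangle}$. It is bounded, by \eqref{eq:norm}.

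\begin{proposition}\label{prop:upper}
Assume \eqref{eq:norm}. Let $\Gamma$ be a smooth field of positive definite matrices on $\R^n$, such that the diffusion $d\xi=\Gamma(\xi)^{-1/2}dW$, $\xi_0=0$, does not explode. Suppose that
\[
\psi=\log\det\Gamma+\tr(\Gamma^{-1}Q)-n
\]
is bounded above. Then, for $r\in(0,1)$,
\begin{equation}\label{eq:upper}
h_r(S)-h_r(G)\le\frac1{2t}\int_0^t\E\psi(\xi_s)\,ds.
\end{equation}
\end{proposition}

\begin{proof}
Let $f$ be the density of $S$. For $u\ge0$ put
\[
\Phi(u,\xi)=(1+u)\log\int\big(f(x)e^{\langle\xi,x\rangle}\big)^{\frac1{1+u}}dx,
\]
and let $\nu$ be the probability density proportional to the integrand. Differentiation gives $\partial_u\Phi=h(\nu)$ and $\nabla_\xi^2\Phi=\Cov(\nu)/(1+u)$. Compare $\nu$ with the Gaussian of the same mean and of covariance $(1+u)\Gamma$. Since relative entropy is nonnegative,
\[
\partial_u\Phi\le\tfrac12\log\det\big(2\pi(1+u)\Gamma\big)+\tfrac12\tr(\Gamma^{-1}\nabla_\xi^2\Phi).
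\]
By It\^o's formula, it follows that
\[
\Phi(t-s,\xi_s)-\Lambda(\xi_s)+\frac12\int_0^s\Big(n\log\big(2\pi e(1+t-v)\big)+\psi(\xi_v)\Big)dv
\]
is a local submartingale. Its initial value is $t\,h_r(S)$.

The difference $\Phi(u,\xi)-\Lambda(\xi)$ is $u$ times a R\'enyi entropy of a tilt of $S$, so it is at most $u\log\Vol(\supp S)$. Stop at time $t$, or when $\xi$ leaves a large ball if this happens earlier. Take expectations and let the radius tend to infinity. The reverse Fatou lemma and \eqref{eq:gausst} give \eqref{eq:upper}.
\end{proof}

The derivatives of $A_i(\xi)$ are the higher cumulants of the tilted measure. So along the diffusion,
\begin{equation}\label{eq:tilt}
dA_i=A_i^{1/2}\,dH_i\,A_i^{1/2},\qquad dH_i=T_i(R_i\,dW)+\tfrac12U_i(R_iR_i^T)\,ds,\qquad R_i=A_i^{1/2}\Gamma^{-1/2}.
\end{equation}
In both applications below the $R_i$ are bounded, and the stochastic integrals that occur are martingales.

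\begin{proof}[Proof of Theorem \ref{thm:reverse}]
\emph{Identically distributed summands.} Take $\Gamma=Q$, so that $\psi=\log\det Q$. Then $\Lambda(\xi_s)-ns/2$ is a local martingale. Since $\Lambda$ is nonnegative and has compact sublevel sets, there is no explosion.

Here $Q=kA_1$ and $R_1R_1^T=I/k$. By \eqref{eq:tilt} and \eqref{eq:cum}, the drift of $\log\det Q$ is at most $\tr U_1(I)/(2k)\le3n/k$. Thus $\E\psi(\xi_s)\le3ns/k$, and \eqref{eq:upper} gives
\[
\Theta(r)\le\exp\frac{3t}{2k}=\exp\frac{3(1-r)}{2rk}.
\]
This is at most $1+C/(rk)$ when $r\ge1/k$. For $r<1/k$, use \eqref{eq:orders} with $q=1/k$.

\smallskip
\emph{General summands.} Put $M_i=A_i/r$ and take $\Gamma=I+\sum_iM_i^2$. There is no explosion, because $\Gamma\ge I$. Let
\[
F_i=\log\det(I+M_i^2),\qquad L_i=\log\det(I+M_i),\qquad E_i=M_i^2(I+M_i^2)^{-1}.
\]
Then $\|E_i\|^2\le\tr E_i\le F_i$. From $\Gamma\ge I+M_i^2$ we get
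\begin{equation}\label{eq:damped}
R_iR_i^T\le rM_i(I+M_i^2)^{-1}\le rI,\qquad\|R_iR_i^T\|\le r\sqrt{F_i}.
\end{equation}

We apply It\^o's formula to $F_i=\tr g(M_i)$, where $g(x)=\log(1+x^2)$. The first order term is $2\tr(E_i\,dH_i)$. By \eqref{eq:cum} and \eqref{eq:damped}, its drift is at most $6rF_i$. In an eigenbasis of $M_i$, the second order term is a weighted sum of the squared entries of $dH_i$. The entry corresponding to eigenvalues $x,y$ has weight
\[
\frac{xy}2\cdot\frac{g'(x)-g'(y)}{x-y}=\frac{xy(1-xy)}{(1+x^2)(1+y^2)}\le\frac12\Big(\frac{x^2}{1+x^2}+\frac{y^2}{1+y^2}\Big).
\]
So this term is at most $\tr(E_i(dH_i)^2)\le8rF_i\,ds$. As $rt\le1$, Gronwall's lemma gives
\[
\E F_i(s)\le e^{14}F_i(0)\lesssim\|\Sigma_i\|^2/r^2,\qquad s\le t.
\]

The function $L_i$ is concave in $M_i$, so its drift is at most $3\|M_i(I+M_i)^{-1}\|\,\|R_iR_i^T\|\le3rF_i$. Hence
\[
\E L_i(s)\le\tr\Sigma_i/r+C\|\Sigma_i\|^2/r^2,\qquad s\le t.
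\]

The function $M\mapsto\log\det(I+M)$ is subadditive on positive semidefinite matrices, so $\log\det\Gamma\le\sum_iF_i$. Next, $x/(1+x^2)\le\log(1+x)+\log(1+x^2)$ for $x\ge0$. Together with \eqref{eq:damped}, this gives
\[
\tr(\Gamma^{-1}Q)=\sum_i\tr(R_iR_i^T)\le r\sum_i(L_i+F_i).
\]
Since $\sum_i\tr\Sigma_i=n$ and $\sum_i\|\Sigma_i\|^2\le n\la$, we conclude that $\E\psi(\xi_s)\le Cn\la/r^2$. By \eqref{eq:upper}, $\Theta(r)\le e^{C\la/r^2}$. This proves \eqref{eq:rev} for $r\ge\sqrt\la$. For $r<\sqrt\la$, \eqref{eq:orders} with $q=\sqrt\la$ gives $\Theta(r)\lesssim\sqrt\la/r\le\la/r^2$.
\end{proof}

\section{Lower bounds on the error terms}

\begin{proposition}\label{prop:sharp}
There are absolute constants $c,r_0,k_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $n$, all $k\ge k_0$ and all $r\in(0,1]$, some i.i.d.\ log-concave vectors have $\Theta(r)\le(1+\frac c{rk})^{-1}$.
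\item[(b)] For all $n$, all $k\ge2$ and all $r\le r_0$, some i.i.d.\ log-concave vectors have $\Theta(r)\ge1+\frac c{rk}$.
\item[(c)] For all $n$ and $k=5^n$, some independent isotropic log-concave vectors have $\liminf_{r\to0}rk\,\Theta(r)\ge c\log k$.
\end{enumerate}
\end{proposition}

\begin{proof}
The ratio $\Theta$ does not change when a random variable is replaced by a vector of $n$ independent copies of it. So in (a) and (b) we may take $n=1$.

First let the summands be exponential. Put $m=k-1$ and $b(x)=\log\Gamma(x+1)-x\log x+x-\frac12\log(2\pi x)$, where $\Gamma$ now denotes Euler's function. Integrating the $r$-th power of the density $x^me^{-x}/m!$ gives
\begin{equation}\label{eq:gamma}
\log\Theta(r)=\log\Big(1-\frac1k\Big)+\frac{2\,(b(rm)-r\,b(m))}{1-r}.
\end{equation}
By Stirling's formula, $b>0$, and $b(x)=\frac1{12x}+O(x^{-3})$ at infinity, with the corresponding expansion for $b'$. Also $2b(x)+\log(2\pi x)\to0$ as $x\to0$. Hence $2b(x)\ge\log(1+c/x)$ for all $x>0$. For $r\le1/2$, \eqref{eq:gamma} then gives $\Theta(r)\ge e^{-C/k}(1+\frac c{rk})$, which implies (b). Uniformly for $r\in[1/2,1]$, it gives
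\[
\log\Theta(r)=\frac{1-5r}{6rk}+O(k^{-2}),
\]
which proves (a) in that range.

For (a) with $r\le1/2$, let the summands be uniform on $[-\sqrt{3/k},\sqrt{3/k}]$. Then $\Lambda(\xi)=k\ell(\xi/\sqrt k)$, where
\[
\ell(y)=\log\frac{\sinh(\sqrt3y)}{\sqrt3y}\le\frac{y^2}2-c\min(y^2,y^4).
\]
Proposition \ref{prop:upper} with the constant field $1$ gives
\[
t\,\big(h_r(S)-h_r(G)\big)\le\E\Lambda(\sqrt t\,G)-\frac t2\le-c\,t\min(1,t/k).
\]
As $t\ge1/(2r)$, this proves (a) when $rk\ge1/4$. When $rk<1/4$, use $N_r(S)\le N_0(S)=12k$, which gives $\Theta(r)\le2rk$.

For (c), choose unit vectors $v_1,\dots,v_k$ containing a $\frac12$-net of the sphere. Their convex hull contains the ball of radius $\frac12$. Let $X_i$ have independent Laplace coordinates of variance one, in an orthonormal basis that includes $v_i$. A translation by $sv_i$ changes the density of $X_i$ by a factor of at most $e^{\sqrt2|s|}$, and the same is then true of the density $f$ of $S$. By log-concavity, $f(x)\ge f(0)e^{-2\sqrt2|x|}$. Writing $\omega_n$ for the volume of the unit ball, we get
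\[
\liminf_{r\to0}r^2N_r(S)\ge\tfrac18(n!\,\omega_n)^{2/n}\ge cn.
\]
Since $rN_r(Z)\to2\pi k$, this proves (c).
\end{proof}

\section{Concluding remarks}

For log-concave summands that are small relative to their sum, and for a fixed order in $(0,1]$, the R\'enyi EPI can be strengthened to an approximate identity, uniformly in the dimension. For i.i.d.\ summands with $rk\ge1$ it reads
\[
\frac{N_r(X_1+\dots+X_k)}{\sum_iN_r(X_i)}=\frac{N_r(Z_1)}{N_r(X_1)}\,e^{O(1/(rk))}.
\]
So, up to this error, super-additivity holds or fails according to whether the summand has smaller or larger R\'enyi entropy than the Gaussian with its covariance.

We have not found the correct dependence on $r$ in the reverse inequality \eqref{eq:rev} for general summands. Proposition \ref{prop:sharp}(c) rules out $1+C\la/r$, but it is compatible with $1+C\la\log(2/\la)/r$. We also do not know whether $\la$ can be replaced in Theorem \ref{thm:main} by the smaller quantity $\delta_2/n$. Finally, both proofs use $t>0$, and they say nothing about orders $r>1$.

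\appendix
\section{Proof of Lemma \ref{lem:shannon}}

Assume \eqref{eq:norm}. Here $\delta_2\le n\la$ and $\delta_3=n\la^2$ refer to the initial covariances. We localize the summands independently. That is, $W=(W_1,\dots,W_k)$ takes values in $\R^{nk}$, and $R_i\,dW=dW_i$.

\medskip\noindent\emph{Step 1: the rescaled covariances.}
By \eqref{eq:dyn}, the processes $\bar A_i(s)=e^sA_i(s)$ are independent martingales. We claim that
\begin{equation}\label{eq:moments}
\E\tr\bar A_i(s)^p\lesssim\tr\Sigma_i^p,\qquad p=2,3,\quad s\ge0.
\end{equation}
By \eqref{eq:trace} and \eqref{eq:cum}, the drift of $\tr\bar A_i^p$ is at most $C\tr\bar A_i^p$. This proves \eqref{eq:moments} for $s\le1$.

The Brascamp--Lieb variance inequality \cite{BL} gives $A_i\le B_i^{-1}$ for $s>0$. Hence $B_i'=A_i^{-1}\ge B_i$, and $e^{-s}B_i(s)$ is nondecreasing. For $s\ge1$, the operator convexity of the inverse yields
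\[
\bar A_i(s)\le e\,B_i(1)^{-1}=e\Big(\int_0^1A_i(u)^{-1}du\Big)^{-1}\le e\int_0^1\bar A_i(u)\,du.
\]
This proves \eqref{eq:moments} for all $s$. It also shows that $\bar A_i$ is bounded, so it converges to a limit $\bar A_i(\infty)$ with mean $\Sigma_i$. Put $\bar Q=\sum_i\bar A_i(\infty)$. Then $Q_s=e^{-s}\E[\bar Q|\F_s]$.

\medskip\noindent\emph{Step 2: a Gaussian coupling.}
This step is the argument of Eldan, Mikulincer and Zhai \cite{EMZ}. Since $A_i\to0$, the vector $\sum_ia_i(\infty)$ has the law of $S$. It equals $\int_0^\infty Q_s^{1/2}d\widetilde W_s$, where $d\widetilde W=Q^{-1/2}\sum_iA_i^{1/2}dW_i$ is a standard Brownian motion. Couple it with $G=\int_0^\infty e^{-s/2}d\widetilde W_s$. From $|\sqrt q-1|\le|q-1|$, independence and \eqref{eq:moments},
\begin{equation}\label{eq:W2}
\E|S-G|^2\le\int_0^\infty e^{-s}\,\E\|e^sQ_s-I\|^2ds\lesssim\delta_2.
\end{equation}

\medskip\noindent\emph{Step 3: the effect of a small Gaussian noise.}
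Let $\varphi(\eps)=h(S+\eps G)-h(S)$, where $G$ is now independent of $S$. We claim that
\begin{equation}\label{eq:smooth}
\varphi(\eps)\lesssim n\,\eps^{2/3},\qquad0<\eps\le1.
\end{equation}
Let $Y$ be the sum of $m$ independent copies of $S/\sqrt m$. By \eqref{eq:W2}, applied to these $m$ summands, we can couple $Y$ and $G$ so that $\E|Y-G|^2\lesssim n/m$. Take $S$, the pair $(Y,G)$ and a further standard Gaussian vector $G'$ to be independent. Set
\[
Y_1=S+\eps Y,\qquad Y_2=\eps(G-Y)+\tfrac\eps2G'.
\]
Then $Y_1+Y_2=S+\eps G+\frac\eps2G'$, and $Y_1,Y_2$ are independent given $(Y,G)$. Therefore
\[
\varphi(\eps)-\varphi(\eps/2)\le\MI(G;Y_1+Y_2)\le\MI((Y,G);Y_1)+\MI((Y,G);Y_2).
\]
The last term is at most $2\,\E|G-Y|^2\lesssim n/m$, by the capacity bound for a Gaussian channel. The other term equals $h(Y_1)-h(S)$.

The vector $Y_1/(1+\eps\sqrt m)$ is distributed as a convex combination of copies of $S$. As observed by Cover and Zhang \cite{CZ}, such a combination $Y'$ satisfies $h(Y')\le-\E\log f(Y')\le h(S)$, because the density $f$ of $S$ is log-concave. So $h(Y_1)-h(S)\le n\eps\sqrt m$. Choosing $m=\lceil\eps^{-2/3}\rceil$, we get
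\[
\varphi(\eps)-\varphi(\eps/2)\lesssim n\eps^{2/3}.
\]
Moreover $\varphi(\eps)\to0$ as $\eps\to0$, by the lower semicontinuity of relative entropy with respect to $G$ and the convergence of second moments. Summing over $\eps,\eps/2,\eps/4,\dots$ proves \eqref{eq:smooth}.

\medskip\noindent\emph{Step 4: the entropy of the smoothed sum.}
Fix $u>0$. Given $\F_u$, draw the summands independently from the $\mu_{i,u}$. Since the localizations are independent, their sum has the law of $S$. Lemma \ref{lem:info} applies to $S+\eps G$, with $\sigma\sigma^T=Q$ and $\Gamma=Q+\eps^2I$. The conditional entropy of $S+\eps G$ given $\F_u$ is at least $h(\eps G)$. Letting $u\to\infty$, we obtain
\[
h(S+\eps G)\ge h(\eps G)+\frac12\,\E\int_0^\infty\tr\big(Q_s(Q_s+\eps^2I)^{-1}\big)ds.
\]
The integrand is a concave function of $Q_s$. By Jensen's inequality, its expectation does not increase when $Q_s$ is replaced by $e^{-s}\bar Q$. The integral can then be computed, and
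\begin{equation}\label{eq:logdet}
h(S+\eps G)\ge h(G)+\tfrac12\,\E\log\det(\bar Q+\eps^2I).
\end{equation}

\medskip\noindent\emph{Step 5: the determinant.}
Let $\chi(v)=\E\tr e^{-v\bar Q}$. Frullani's integral gives
\begin{equation}\label{eq:frullani}
-\E\log\det(\bar Q+\eps^2I)\le\int_0^\infty\big(\chi(v)-ne^{-v}\big)e^{-v\eps^2}\frac{dv}v.
\end{equation}
For independent bounded random symmetric matrices $M_i$, Lieb's concavity theorem implies $\E\tr\exp\sum_iM_i\le\tr\exp\sum_i\log\E e^{M_i}$, see \cite[Lemma 3.4]{Tr}. Together with $\log x\le x-1$, this gives
\[
\chi(v)\le\tr e^{-vI+\Delta},\qquad\Delta=\sum_i\E\big[e^{-v\bar A_i(\infty)}-I+v\bar A_i(\infty)\big].
\]
For $x\ge0$ we have $0\le e^{-x}-1+x\le\min(x,x^2/2)$, and $x^2/2\le(x+x^3)/4$. So, by \eqref{eq:moments},
\[
0\le\Delta\le vI,\qquad\tr\Delta\lesssim v^2\delta_2,\qquad\Delta\le\tfrac v4I+\Delta',
\]
where $\Delta'\ge0$ and $\tr\Delta'\lesssim v^3\delta_3$.

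Consequently at most $Cv^2\delta_3$ eigenvalues of $\Delta$ exceed $v/2$. Each of them contributes at most $1$ to $\tr e^{-vI+\Delta}$. An eigenvalue $x\le v/2$ contributes at most $e^{-v}+xe^{-v/2}$. Thus
\begin{equation}\label{eq:chi}
\chi(v)-ne^{-v}\lesssim nv^2\big(\la e^{-v/2}+\la^2\big).
\end{equation}

Take $\eps=\la^{3/2}$ and $v_0=\la^{-1/4}\ge1$. By \eqref{eq:chi}, the part of the integral in \eqref{eq:frullani} over $(0,v_0)$ is at most $Cn\la$. For $v\ge v_0$, monotonicity and \eqref{eq:chi} give $\chi(v)\le\chi(v_0)\lesssim n\la^{3/2}$. So the remaining part is at most $Cn\la^{3/2}\log(2/\eps)\lesssim n\la$.

Combining this with \eqref{eq:smooth} and \eqref{eq:logdet}, we conclude that
\[
h(S)=h(S+\eps G)-\varphi(\eps)\ge h(G)-Cn\la.
\]
This proves the lemma.\qed

\end{document}
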